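\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\PerDL}{\mathsf{PerDL}}
\newcommand{\PerPT}{\mathsf{PerPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\avg}{avg}

\title{How Many Samples Does a Client Need?\\ An Exact Threshold for Personalized Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textit{personalized dictionary learning} ($\PerDL$), each client draws sparse combinations of global atoms, which all clients share, and local atoms of its own. Existing guarantees require every client to be able to learn its dictionary alone. We determine how little data a client needs when the clients collaborate. Suppose that the usage rates of the global atoms vary by a factor of at most $\kappa$, and that no local feature occurs at more than an $\alpha$ fraction of the clients. The threshold for the number $n$ of samples per client is
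\[
n^\star=\frac{\artanh\sqrt{\alpha}}{\artanh(1/\sqrt{\kappa})},
\]
which does not depend on the dimension, the dictionary size, or the sparsity. If $n>n^\star$ and $n\ge2$, a polynomial-time algorithm recovers the global dictionary from polynomially many clients. It needs no initialization, and it allows overcomplete incoherent dictionaries, linear sparsity, and client-specific noise. If $n\le n^\star$, recovery is impossible however many clients take part. The condition $n\ge2$ is also necessary: with one noisy sample per client, accuracy $\varepsilon$ requires $\exp(\Omega(1/\varepsilon))$ clients.
\end{abstract}

\section{Introduction}
\textit{Dictionary learning} (DL) asks for a matrix $D\in\R^{d\times r}$, whose columns are called atoms, such that each observed signal has the form $y\approx Dx$ with $x$ sparse. Liang, Shi, Al Kontar and Fattahi \cite{liang} introduced a personalized version, $\PerDL$, in which client $i\in[N]$ uses a dictionary $D_i=[D^g\ \ D_i^l]$. The global part $D^g$ is common to all clients, the local part $D_i^l$ is not, and nobody is told which atoms are which.

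The purpose of this model is to let clients with weak data gain from collaboration. However, the guarantees of \cite{liang} start after the hard part has been done locally. The matching theorem there asks each client for an estimate of its \textit{entire} dictionary, with an average error of $O(1/N)$. The convergence theorem asks each client for a DL algorithm that converges on that client's data alone. A client with a handful of samples can supply neither, since most of its atoms never appear in its data. Fitting the model does not help either. If a client has at least as many local atoms as samples, then every choice of $D^g$ fits its data exactly with $1$-sparse codes.

In this paper, we ask whether many such clients can together learn what none of them can learn alone. We find the exact number of samples per client at which this becomes possible. Our contributions are as follows:
\begin{itemize}
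\item[-] {\it An exact threshold:} The least number of samples per client that permits recovery of $D^g$ from polynomially many clients is
\begin{equation}\label{eq:n0}
n_0=\max\{2,\lfloor n^\star\rfloor+1\},\qquad n^\star=\frac{\artanh\sqrt\alpha}{\artanh(1/\sqrt\kappa)}.
\end{equation}
Here $\kappa$ measures imbalance in the use of global atoms, and $\alpha$ bounds the popularity of local ones. In particular, two samples suffice exactly when $\alpha<4\kappa/(\kappa+1)^2$.
\item[-] {\it An algorithm without initialization:} The threshold is attained in polynomial time by \textit{Personalized Proposal and Testing} ($\PerPT$, Algorithm~\ref{alg:main}). It uses two rounds of communication, estimates no local dictionary, and is not given the number of global atoms.
\item[-] {\it Near-optimal accuracy:} In a natural sparse regime, and beyond a polynomial number of clients, $Nn=O(d\log d/\varepsilon^2)$ samples in total give accuracy $\varepsilon$. Up to the logarithm, this many are needed even with known codes and no local atoms.
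\item[-] {\it Matching lower bounds:} For $n\le n^\star$, global and local atoms cannot be told apart, even for noiseless orthonormal dictionaries. For $n=1$, noise can force the error to decay no faster than $1/\log N$.
\end{itemize}

\subsection{Related Works}
\paragraph{Dictionary Learning}
Global guarantees for a single dictionary rest on linear programming \cite{sww}, thresholding and reweighted covariances \cite{arora,novikov,christie}, or tensor decomposition \cite{bks,mss}. These results concern many samples from one dictionary. Our pooled data involve a number of atoms that grows with $N$ and may exceed the number of samples. We borrow three ideas from this literature: reweighted covariances \cite{arora}, Fourier weights \cite{gvx}, and Gaussian contraction of moment tensors \cite{mss}. Contracting several copies of a tensor against one another is studied in \cite{mw}.

\paragraph{Federated Learning \& Personalization}
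Personalized PCA \cite{shi} separates shared from unique subspaces, but does not identify individual atoms. The closest result in spirit is that of Duchi, Feldman, Hu and Talwar \cite{duchi}. They show that two samples per user, and not one, determine the span of the users' means under user-specific noise. Like them, we use a second sample to cancel a client-specific nuisance. In $\PerDL$ all means vanish, and the nuisance consists of atoms that look just like the targets. We know of no earlier guarantee for $\PerDL$ with a bounded number of samples per client.

\paragraph{Estimating the Unseen}
If the codes were visible, deciding whether an atom is global would amount to asking whether a population of coins contains some that never land heads. Unequal success probabilities are known to obstruct such inferences \cite{link,royle}. The pairing of a Chebyshev estimator with a moment-matching lower bound is taken from Wu and Yang's work on support size \cite{wu}. Our main task is to reach the limit of this scalar problem, with no loss in $n$, when neither the atoms nor the codes are visible.

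\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. For unit vectors, $d_2(u,a)=\min_\pm|u\pm a|$ and $P_a=I-aa^\top$. As in \cite{liang}, $d_{1,2}(D,D')$ is the largest column error under the best signed permutation. The symbol $\avg$ denotes an arithmetic mean, and $T_k$ is the Chebyshev polynomial of degree $k$. The constants $c,C,C_0$ are absolute, and $C$ may change between lines. The constant $C_1$ depends only on $\alpha$ and $\kappa$.

\section{$\PerDL$ with Few Samples per Client}\label{sec:model}
Let $d\ge2$. Client $i$ has a deterministic dictionary $D_i=[D^g\ \ D_i^l]\in\R^{d\times r_i}$ with unit columns $a_{ij}$. It observes $n$ independent copies $y_{i1},\dots,y_{in}$ of
\begin{equation}\label{eq:model}
y=D_ix+e,\qquad x_j=\sqrt{s_j}\,z_j,\qquad s_j\in\{0\}\cup[1,K],\qquad e\sim\mathcal N(0,\Sigma_i),\quad\|\Sigma_i\|\le\nu .
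\end{equation}
The variables $s_j,z_j,e$ are all independent, and so are the clients. The law of $s_j$ is unknown and may depend on both $i$ and $j$. We call $\theta_{ij}=\PP(s_j\ne0)$ the \textit{usage rate} of atom $j$ at client $i$. The matrices $\Sigma_i$ are unknown and may be zero.

We treat two families of codes. For \textit{Gaussian codes}, the $z_j$ are standard normal, which includes the Bernoulli--Gaussian model. For \textit{bounded codes}, the $z_j$ are uniform signs, which allows any symmetric coefficients with nonzero magnitudes in $[1,\sqrt K]$.

\begin{assumption}[$\mu$-incoherency]\label{as:inc}
For some $\mu,\sigma\ge1$, every client satisfies $\|D_i\|\le\sigma$ and $|\ip{a_{ij},a_{ik}}|\le\mu_0:=\mu/\sqrt d$ for $j\ne k$.
\end{assumption}
This places no restriction on pairs of local atoms from different clients. The next assumption keeps a local feature from being global in all but name.

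\begin{assumption}[$(\alpha,\beta)$-identifiability]\label{as:id}
For some $\alpha,\beta\in(0,1)$ and every unit vector $u$, at most $\alpha N$ clients have a local atom $a$ with $d_2(a,u)\le\beta$.
\end{assumption}
The $\beta$-identifiability of \cite{liang} is the case $\alpha=1-1/N$. We hold $\alpha$ fixed. Theorem~\ref{thm:lower} shows that $\alpha$ must stay away from $1$ if $n$ is to stay bounded.

\begin{assumption}[$\kappa$-imbalance]\label{as:rate}
For some $\theta>0$ and $\kappa>1$, we have $\theta_{ij}\le\kappa\theta$ for all atoms and $\theta_{ij}\ge\theta$ for global atoms.
\end{assumption}

Finally, we bound the sparsity and the noise. Let $\varepsilon\in(0,1)$ be the target accuracy, and put $L=\kappa K^2\sigma^2$ and $W=d/(\theta\beta)$. We fix a number $\zeta$ such that
\begin{equation}\label{eq:zeta}
\nu+\theta L+\frac{C_1\mu^2L^7\log^4(W/\varepsilon)}{d}\ \le\ \zeta\ \le\
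\begin{cases}c&\text{for Gaussian codes},\\ \big(C_1\log(W/\varepsilon)\big)^{-1}&\text{for bounded codes},\end{cases}
\end{equation}
where $c$ is sufficiently small and $C_1$ is sufficiently large. When $\mu$ and $L$ are bounded and the codes are Gaussian, this permits constant noise, $\Theta(d)$ active atoms per sample, and $\varepsilon=\exp(-\Omega(d^{1/4}))$. For bounded codes, the permitted sparsity and noise are smaller by a factor of order $\log(W/\varepsilon)$. The algorithm is given the scalar parameters of this section.

\section{Algorithm for Recovering the Global Dictionary}
$\PerPT$ first builds a list that contains an approximation of every global atom. It then tests which members of the list are global. We need a polynomial and a filter to describe the test.

\paragraph{The polynomial.}
Let $\alpha_k=\tanh^2(k\artanh\kappa^{-1/2})$, so that $\alpha_k>\alpha$ exactly when $k>n^\star$. Put $\gamma=\alpha_{n_0}-\alpha>0$ and
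\[
q(p)=\frac{T_{n_0}\big(\frac{\kappa+1}{\kappa-1}\big)-T_{n_0}\big(\frac{\kappa+1-2p/\theta}{\kappa-1}\big)}{T_{n_0}\big(\frac{\kappa+1}{\kappa-1}\big)+1}=\sum_{k=1}^{n_0}q_kp^k,\qquad\Lambda=1+\sum_kk|q_k|.
\]
We have $T_k(\frac{\kappa+1}{\kappa-1})=\cosh(2k\artanh\kappa^{-1/2})=\frac{1+\alpha_k}{1-\alpha_k}$. Since $|T_k|\le1$ on $[-1,1]$ and $T_k$ increases on $[1,\infty)$,
\begin{equation}\label{eq:q}
q(0)=0,\quad q\le1\text{ on }[0,\kappa\theta],\quad q\ge\alpha+\gamma\text{ on }[\theta,\kappa\theta],\quad |q'|\le\Lambda\text{ on }[0,1].
\end{equation}
The tolerances of the algorithm are
\[
\delta=C_0L^3\mu_0\log^{3/2}d,\quad\rho=\min\{\beta,\delta\},\quad\tau=\frac{\gamma\theta\rho^2}{400\Lambda},\quad\eta=\frac{\tau}{d^4},\quad\eta'=\frac{\theta\varepsilon}{d^3}.
\]

\paragraph{The filter.}
When $u$ is close to an atom, $f_\eta(\ip{u,y})$ stands in for the indicator that this atom is active. For bounded codes we take
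\[
f_\eta(t)=\1\{|t|>1/2\},\qquad f^\flat(t)=\1\{1/8\le|t|\le7/8\},
\]
where $f^\flat$ flags values near the cutoff. A Gaussian coefficient can be arbitrarily small, so for Gaussian codes we only ask for an indicator in expectation. With $\lambda=2\log(1/\zeta)$ and $k=\lceil4\log(1/\eta)/\log(1/\zeta)\rceil$, define
\begin{equation}\label{eq:filter}
h(v)=\PP\big(\mathrm{Bin}(2k+1,e^{-\lambda v})\le k\big)=\sum_{j=0}^{2k+1}h_je^{-j\lambda v},\qquad f_\eta(t)=\sum_{j=0}^{2k+1}h_j\cos(\sqrt{2j\lambda}\,t),
\end{equation}
and set $f^\flat=0$. For a set $I_2$ of clients, the test statistics are
\begin{align*}
\widehat S(u)&=\avg_{i\in I_2}\big[f_\eta(\ip{u,y_{i1}})-f_\eta(\ip{u,y_{i2}})\big]\,y_{i1}y_{i1}^\top,\\
\widehat Q(u)&=\avg_{i\in I_2}\sum_{k=1}^{n_0}q_k\prod_{t=1}^kf_\eta(\ip{u,y_{it}}),\qquad\qquad
\widehat m(u)=\avg_{i\in I_2}f^\flat(\ip{u,y_{i1}}).
\end{align*}

\begin{algorithm}[ht]
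\caption{$\PerPT$: Personalized Proposal and Testing}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $I_1$ be the first $\lfloor\gamma N/8\rfloor$ clients and $I_2$ the rest.
\STATE Compute $\mathcal U=\texttt{propose}(I_1)$ and broadcast it.
\STATE For each $u\in\mathcal U$, let $\hat a$ be a top unit eigenvector of $\widehat S(u)$. Accept $u$ if\\
(i) $\tr(P_{\hat a}\widehat S(u))\le\tau$ and $\widehat m(u)\le2\eta^2$; \ (ii) $\widehat Q(u)\ge\alpha+3\gamma/4$; \ (iii) $d_2(u,\hat a)\le2\delta$.\label{st:test}
\STATE Keep a maximal set of accepted vectors with pairwise $d_2$-distances above $1/2$.\label{st:keep}
\STATE Return the matrix $\widehat D^g$ whose columns are $\texttt{refine}(u)$ for the kept vectors $u$.\label{st:refine}
\end{algorithmic}
\end{algorithm}

\paragraph{Testing (Step~\ref{st:test})}
The matrix $\widehat S(u)$ estimates an average of within-client covariances. In it, the noise and the atoms that do not affect the filter cancel. Test (i) checks that what remains has rank one, so that the filter responds to a single atom across the clients. Test (ii) checks that more than an $\alpha$ fraction of the clients own that atom.

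\paragraph{Refinement (Step~\ref{st:refine})}
The routine $\texttt{refine}(u)$ splits the samples of each client in $I_2$ into $\lfloor n/2\rfloor$ disjoint pairs $(y,y')$. It divides all these pairs as evenly as possible into $\lceil C\log d\rceil$ blocks. In each block it averages
\begin{equation}\label{eq:refine}
\big[f_{\eta'}(\ip{u,y})-f_{\eta'}(\ip{u,y'})\big]\,\ip{u,y}\,y
\end{equation}
and normalizes the result. It returns a block estimate that lies within $d_2$-distance $2\varepsilon/3$ of more than half of the block estimates, or $u$ if there is none.

\subsection{Proposing Candidates}
Two samples per client give an unbiased estimate of the average fourth cumulant. Let
\[
\widehat\cT=\theta^{-1}\avg_{i\in I_1}\mathrm{Sym}\big(y_{i1}^{\otimes4}-3\,y_{i1}^{\otimes2}\otimes y_{i2}^{\otimes2}\big),
\]
where $\mathrm{Sym}$ averages over permutations of the four indices. We view $\widehat\cT$ as a self-adjoint operator on $\R^{d\times d}$. Its mean contains the local atoms of all clients in $I_1$, so it need not have low rank. We therefore isolate one atom at a time with random spectral windows.

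Fix a smooth $1$-periodic function $\psi:\R\to[0,1]$ that equals $1$ within distance $1/16$ of the integers and vanishes beyond distance $1/8$. We apply $\psi$ to self-adjoint operators through their eigenvalues.

\begin{algorithm}[ht]
\caption{\texttt{propose}}\label{alg:prop}
\begin{algorithmic}[1]
\FOR{$d^{10}$ independent trials}
\STATE For $k=1,\dots,\ell:=\lceil3\log_2d\rceil$, draw a standard Gaussian $Z_k\in\R^{d\times d}$ and a uniform $\varphi_k\in[0,1]$.
\STATE Define $\cA_k(X)=\widehat\cT\big(\widehat\cT(Z_k)\,\widehat\cT(X)\big)$ and $\mathcal F=\psi(8\cA_\ell+\varphi_\ell)\cdots\psi(8\cA_1+\varphi_1)$.
\STATE Let $X\in\R^{d\times d}$ be a top left singular vector of $\mathcal F$.
\STATE Add a top left singular vector of the matrix $X$ to $\mathcal U$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness of \texttt{propose}]\label{thm:list}
Suppose that Assumptions~\ref{as:inc} and~\ref{as:rate} and condition~\eqref{eq:zeta} hold, with $n\ge2$ and $N\ge W^{C_1}$. With probability at least $1-1/(3d)$, every global atom $g$ has some $u\in\mathcal U$ with $d_2(u,g)\le\delta$.
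\end{theorem}
The list may also contain local atoms and vectors that are close to no atom. The test must therefore be valid for every unit vector $u$.

\section{Theoretical Guarantees}
Our main result is that $n_0$ samples per client suffice.

\begin{theorem}[Recovery above the threshold]\label{thm:main}
Suppose that Assumptions~\ref{as:inc}--\ref{as:rate} and condition~\eqref{eq:zeta} hold. Let $B=1$ for bounded codes and $B=(d/(\theta\varepsilon))^{27/\log(1/\zeta)}$ for Gaussian codes. If
\begin{equation}\label{eq:N}
n\ge n_0\qquad\text{and}\qquad N\ge W^{C_1}+CB^2\Big(\frac\zeta\theta\Big)^2\frac{d\log d}{n\varepsilon^2},
\end{equation}
then, with probability at least $1-1/d$, $\PerPT$ returns the correct number of atoms and
\[
d_{1,2}(\widehat D^g,D^g)\le\varepsilon .
\]
Its running time, counted in real operations and eigendecompositions, is polynomial in $Nn$ and $d$.
\end{theorem}

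The next two theorems rule out every smaller $n$. They apply to all estimators, including those that know the scalar parameters and the number of global atoms.

\begin{theorem}[Impossibility below the threshold]\label{thm:lower}
Let $k=\lfloor n^\star\rfloor\ge1$ and $\kappa\theta\le1$, and let $N$ be sufficiently large in terms of $\alpha$ and $\kappa$. For either family of codes and any estimator, there is a noiseless instance of Assumptions~\ref{as:inc}--\ref{as:rate}, with orthonormal dictionaries and one global atom, on which
\[
\PP\big(d_{1,2}(\widehat D^g,D^g)>1/2\big)\ \ge\ \frac15-N\binom n{k+1}(2\kappa\theta)^{k+1}.
\]
In particular, if $n\le n^\star$, the failure probability is at least $1/5$ however large $N$ is.
\end{theorem}

\begin{theorem}[One sample is not enough]\label{thm:one}
Consider Gaussian codes with $n=1$, $\kappa\theta\le1/2$ and $0<6\varepsilon\le\nu\le1$. For any estimator, there is an instance of Assumptions~\ref{as:inc}--\ref{as:rate}, with one global atom and no local atoms, on which
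\[
\PP\big(d_{1,2}(\widehat D^g,D^g)>\varepsilon\big)\ \ge\ \tfrac12\big(1-N\kappa^{-\lfloor\nu/(6\varepsilon)\rfloor}\big).
\]
\end{theorem}

We draw three consequences from these theorems.

\paragraph{The threshold is exact.}
For Gaussian codes with $\nu>0$, the least $n$ that permits recovery from polynomially many clients is the number $n_0$ in \eqref{eq:n0}. If $\alpha\ge1/\kappa$, then $n^\star\ge1$, and the same holds for both families of codes, with or without noise. For example, $n_0=3$ when $(\alpha,\kappa)=(0.5,9)$, and $n_0=19$ when $(\alpha,\kappa)=(0.9,100)$. For fixed $\alpha$, the threshold grows like $\sqrt\kappa$.

\paragraph{The exponent must depend on the threshold.}
For bounded $n$, Theorem~\ref{thm:lower} requires $N=\Omega(\theta^{-\lfloor n^\star\rfloor-1})$. Hence $C_1$ in \eqref{eq:N} cannot be replaced by an absolute constant.

\paragraph{Heterogeneity costs little accuracy.}
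Let $\mu$ and $L$ be bounded, let $\nu=\theta=d^{-a}$ with $a\in(0,1)$ fixed, and let $\varepsilon,\beta\ge d^{-O(1)}$. We may take $\zeta=O(\theta)$, which gives $B=O(1)$. Once $N\ge2W^{C_1}$, it suffices that $Nn\gtrsim d\log d/\varepsilon^2$. For comparison, consider one atom with rate $\theta$, $K=1$, known codes and $\Sigma_i=\nu I$. The Kullback--Leibler divergence between two candidates $g,g'$ is then $Nn|g-g'|^2/2$. Fano's inequality, applied to $e^{\Omega(d)}$ candidates at mutual distances in $[3\varepsilon,C\varepsilon]$, shows that $Nn\gtrsim d/\varepsilon^2$ is necessary for small $\varepsilon$.

\section{Conclusion and Future Directions}
A shared dictionary can be learned from clients that each hold a constant number of samples, and \eqref{eq:n0} gives that constant. Local dictionaries are necessarily out of reach in this regime, since most local atoms are never used.

Several questions remain. The exponents in our running time and in $W^{C_1}$ are large, and their optimal values are open. We assume independent code entries and a known range of usage rates. Finally, when $\alpha<1/\kappa$, we have not determined whether one sample per client suffices for noiseless data or for bounded codes.

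\appendix
\section{Proofs of Theorems}
We first record some bounds for Theorems~\ref{thm:list} and~\ref{thm:main}. Condition~\eqref{eq:zeta} implies that $d$ is large, $L\le d^{1/7}$, $\kappa\theta\le\zeta\le c$, $\zeta\ge1/d$ and $\mu_0\le\delta\le1/100$. Also $r_i=\|D_i\|_F^2\le\sigma^2d$.

Given $s$, a sample of client $i$ has covariance $V=\Sigma_i+\sum_js_ja_{ij}a_{ij}^\top$. Each projection $\ip{u,y}$ is then sub-Gaussian with variance proxy $u^\top Vu$, and its fourth moment is at most $3(u^\top Vu)^2$. Consequently,
\begin{equation}\label{eq:basic}
\E V\preceq\zeta I,\quad\|V\|\le2L,\quad\tr V\le2Ld,\quad\E|y|^4\le(4Ld)^2,\quad\E|y|^8\le C(Ld)^4 .
\end{equation}
We use the rank-one case of the Davis--Kahan and Wedin theorems. If $b$ is a unit vector, $w>0$ and $\|M-wbb^\top\|\le t$, then a top left singular vector of $M$ is within $d_2$-distance $Ct/w$ of $b$. The same holds for a top eigenvector when $M$ is symmetric.

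\subsection{Proof of Theorem~\ref{thm:list}}
By additivity of cumulants,
\[
\cT:=\E\widehat\cT=\avg_{i\in I_1}\sum_jw_{ij}a_{ij}^{\otimes4},\qquad w_{ij}=\theta^{-1}\big(\E z_j^4\,\E s_j^2-3(\E s_j)^2\big).
\]
Since $(\E s_j)^2\le\theta_{ij}\E s_j^2\le\E s_j^2/6$, we have $0\le w_{ij}\le3\kappa K^2$, and $w_{ij}\ge1/2$ for global atoms. By \eqref{eq:basic}, $\E\|\widehat\cT-\cT\|_F^2\le C(Ld)^4/(\theta^2|I_1|)$. Thus $\|\widehat\cT-\cT\|_F\le\mu_0$ with probability at least $1-1/(6d)$. Fix such data and a global atom $g$.

\medskip\noindent{\bf Step 1: Decoupling $g$.}
Put $G=gg^\top$, $\Pi(X)=\ip{G,X}G$ and $\cP(X)=P_gXP_g$. Write $\cT=w\Pi+\cT'$, where $w\ge1/2$ and $\cT'$ collects all other atoms.

The Gram matrix of $(a_{ij}a_{ij}^\top)_j$ has nonnegative entries and row sums at most $\sigma^2$. So the map $t\mapsto\sum_jt_ja_{ij}a_{ij}^\top$ has norm at most $\sigma$. This gives $\|\cT\|,\|\cT'\|\le3L$ and, for every $b\in\R^d$,
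\begin{equation}\label{eq:decouple}
\|\cT'(gb^\top)\|_F=\|\cT'(bg^\top)\|_F\le3\kappa K^2\sigma\avg_i\Big(\sum_{j:\,a_{ij}\ne g}\ip{a_{ij},g}^2\ip{a_{ij},b}^2\Big)^{1/2}\le3L\mu_0|b|.
\end{equation}
Because $X-\cP(X)=g(X^\top g)^\top+(P_gXg)g^\top$, we get $\|\cT'(I-\cP)\|\le6L\mu_0$. Hence the operator $\cT^\circ=w\Pi+\cP\cT'\cP$ satisfies $\|\cT^\circ\|\le3L$ and $\|\widehat\cT-\cT^\circ\|\le13L\mu_0$.

\medskip\noindent{\bf Step 2: One random operator.}
Drop the index $k$ and write $Z=\xi G+Z'$, where $\xi=\ip{G,Z}\sim\mathcal N(0,1)$ is independent of $Z'$. Define
\[
M^\circ=w\xi G+\cT(Z'),\qquad\cA^\circ(X)=\cT^\circ\big(M^\circ\,\cT^\circ(X)\big).
\]
We have $\widehat\cT(Z)-M^\circ=(\widehat\cT-\cT)(Z)+\xi\cT'(G)$. By \eqref{eq:decouple}, its expected norm is at most $4L\mu_0$. Each $a_{ij}^\top Za_{ij}$ is standard normal, so
\[
\E\|\widehat\cT(Z)\|\le\mu_0+3L\avg_i\E\max_j|a_{ij}^\top Za_{ij}|\le CL\sqrt{\log d}.
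\]
Replacing the three factors of $\cA$ one at a time gives
\begin{equation}\label{eq:A}
\E\|\cA-\cA^\circ\|\le CL^3\mu_0\sqrt{\log d}.
\end{equation}
Both operators are self-adjoint, since $\widehat\cT(Z)$ and $M^\circ$ are symmetric matrices. Moreover $\ip{G,M^\circ P_gXP_g}=0$ for all $X$. Therefore
\[
\cA^\circ=(w^3\xi+t)\,\Pi+\mathcal B,\qquad\mathcal B(G)=0,
\]
where the scalar $t$ and the self-adjoint operator $\mathcal B$ depend only on $Z'$.

\medskip\noindent{\bf Step 3: Multiplying the windows.}
The phase $\omega=8(w^3\xi+t)+\varphi\pmod1$ is uniform and independent of $Z$. Condition on the $\ell$ phases of a trial, and suppose that they all lie within $1/16$ of an integer. This event has probability $8^{-\ell}\ge d^{-9}/8$. The $Z_k$ remain independent and standard Gaussian.

The operator $\psi(8\cA^\circ+\varphi)$ now fixes $G$, and it acts on $G^\perp$ as $\psi(8\mathcal B+\omega-8t-8w^3\xi)$. Since $8w^3\ge1$, the density of $8w^3\xi$ modulo $1$ is at most $1+2\sum_{j\ge1}e^{-2\pi^2j^2}\le2$. Also $\int_0^1\psi^2\le1/4$. Diagonalizing $\mathcal B$ and averaging over $\xi$ shows that
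\[
\E\,\psi(8\cA^\circ+\varphi)^2\preceq\tfrac12I\quad\text{on }G^\perp .
\]
By independence, the product of the $\ell$ operators $\psi(8\cA_k^\circ+\varphi_k)$ equals $\Pi+\mathcal R$, with $\E\|\mathcal R\|_F^2\le d^22^{-\ell}\le\mu_0^2$.

For self-adjoint $A,A'$ we have $\|e^{\mathrm iA}-e^{\mathrm iA'}\|\le\|A-A'\|$. Expanding $\psi$ in its Fourier series then gives $\|\psi(A)-\psi(A')\|\le C\|A-A'\|$. All windows are contractions, so \eqref{eq:A} yields
\[
\E\|\mathcal F-\Pi\|\le C\ell L^3\mu_0\sqrt{\log d}+\mu_0 .
\]
Apply Markov's inequality, and then the perturbation bound to $\mathcal F$ and to $X$. If $C_0$ is large enough, the trial outputs a vector within $\delta$ of $g$ with conditional probability at least $1/2$.

Each trial thus succeeds with probability at least $d^{-9}/16$, and all trials fail with probability at most $e^{-d/16}$. A union bound over at most $Ld$ global atoms finishes the proof. \hfill$\square$

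\subsection{Proof of Theorem~\ref{thm:main}}
Both $\log(1/\eta)$ and $\log(1/\eta')$ are at most $\log(W/\varepsilon)$ times a constant depending on $\alpha$ and $\kappa$. So \eqref{eq:zeta} gives
\begin{equation}\label{eq:small}
\eta\le\zeta,\qquad32K\delta^2\log(1/\eta)\le\zeta,\qquad\text{and, for bounded codes,}\quad2e^{-1/(800\zeta)}\le\eta^4 .
\end{equation}
The same bounds hold for $\eta'$, and so do the three lemmas below. Write $f=f_\eta$. For a sample $y$ of client $i$ and a unit vector $u$, define
\[
p_i=\E f(\ip{u,y}),\qquad m_i=\E f^\flat(\ip{u,y}),\qquad S_i=\Cov\big(f(\ip{u,y}),\,yy^\top\big).
\]
Then $\widehat Q(u)$, $\widehat m(u)$ and $\widehat S(u)$ are unbiased for the averages of $q(p_i)$, $m_i$ and $S_i$ over $I_2$. In the proofs of the lemmas we drop $i$ and put $c_j=\ip{u,a_j}$, $t=\ip{u,y}$ and $v=u^\top Vu$.

\begin{lemma}[The Gaussian filter]\label{lem:filter}
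The function $h$ in \eqref{eq:filter} satisfies $0\le h\le1$ and $0\le h'\le1/\eta$ on $[0,\infty)$. On $[0,4\zeta]$ we have $h,h'\le\eta$, and on $[1/2,\infty)$ we have $1-h,h'\le\eta$. Moreover $|f|\le27\eta^{-9/\log(1/\zeta)}\le1/\eta$. For Gaussian codes,
\begin{equation}\label{eq:identity}
p_i=\E h(v),\qquad S_i=\Cov(h(v),V)+2\,\E\big[h'(v)Vuu^\top V\big].
\end{equation}
\end{lemma}
\begin{proof}
Let $x=e^{-\lambda v}$ and $b=4x(1-x)\le1$. Differentiating the binomial distribution function gives
\[
h'(v)=\lambda x(2k+1)\binom{2k}kx^k(1-x)^k\le\lambda(2k+1)b^k.
\]
Summing the binomial terms gives $h\le b^k$ for $x\ge1/2$, and $1-h\le b^k$ for $x\le1/2$.

If $v\le4\zeta$, then $1-x\le8\zeta\log(1/\zeta)$. If $v\ge1/2$, then $x\le\zeta$. In both cases $b\le\sqrt\zeta$, so $\lambda(2k+1)b^k\le(3\lambda\sqrt\zeta)^k\le\zeta^{k/4}\le\eta$. For all $v$ we have $h'\le\lambda(2k+1)\le22\log(1/\eta)\le1/\eta$. Expanding in powers of $x$ gives $\sum_j|h_j|\le3^{2k+1}$, which bounds $|f|$.

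Finally, for $y\sim\mathcal N(0,V)$ and $\omega\in\R$,
\[
\E\cos(\omega t)=e^{-\omega^2v/2},\qquad\E[\cos(\omega t)\,yy^\top]=e^{-\omega^2v/2}\big(V-\omega^2Vuu^\top V\big).
\]
Summing over the frequencies of $f$ and averaging over $s$ proves \eqref{eq:identity}.
\end{proof}

In particular, $p_i\in[0,1]$ for both families of codes.

\begin{lemma}[Directions near a global atom]\label{lem:near}
Let $g$ be a global atom, used at rate $\theta_{ig}$ by client $i$, and let $d_2(u,g)\le3\delta$. Then, for some $w_i\ge\theta/2$,
\[
|p_i-\theta_{ig}|\le2\eta,\qquad m_i\le\eta^2,\qquad\|S_i-w_igg^\top\|_*\le d^2\eta .
\]
\end{lemma}
\begin{proof}
Let $\chi=\1\{s_g\ne0\}$. By independence, $\Cov(\chi,yy^\top)=\Cov(\chi,V)=w_igg^\top$, where $w_i=(1-\theta_{ig})\E s_g\ge\theta/2$.

Put $v'=v-s_g\ip{u,g}^2$, so that $\E v'\le\zeta$. Every atom other than $g$ has $|c_j|\le\mu_0+3\delta\le4\delta$. Thus $v'$ is a nonnegative constant plus independent terms in $[0,b]$, where $b=16K\delta^2$. It follows that $\E e^{v'/b}\le e^{2\zeta/b}$. By \eqref{eq:small},
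\[
\PP(v'>4\zeta)\le e^{-2\zeta/b}\le\eta^4 .
\]
Note also that $|\ip{u,g}|\ge0.99$.

{\bf Case 1: Gaussian codes.} When $v'\le4\zeta$, Lemma~\ref{lem:filter} gives $|h(v)-\chi|\le\eta$ and $h'(v)\le\eta$. Hence $\E|h(v)-\chi|\le2\eta$ and $\E h'(v)\le2\eta$. The first bound proves the claim on $p$. By \eqref{eq:identity} and \eqref{eq:basic},
\[
\|S-w_igg^\top\|_*\le8Ld\eta+16L^2\eta\le d^2\eta.
\]

{\bf Case 2: Bounded codes.} Given $s$, the variable $t-x_g\ip{u,g}$ is sub-Gaussian with variance proxy $v'$. Its absolute value exceeds $1/10$ with probability at most $\eta^4+2e^{-1/(800\zeta)}\le\eta^2$. Outside this event, $f(t)=\chi$ and $f^\flat(t)=0$. This proves the claims on $p$ and $m$. By Cauchy--Schwarz and \eqref{eq:basic}, $\|\Cov(f(t)-\chi,yy^\top)\|_*\le8Ld\eta\le d^2\eta$.
\end{proof}

The next lemma is what makes the test sound. It holds for every $u$. It says that any response of the filter that is not explained by a single atom must show up in $S_i$ or $m_i$.

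\begin{lemma}[Arbitrary directions]\label{lem:any}
Let $u$ and $\hat a$ be any unit vectors. Let $o_i=1$ if client $i$ has an atom within $d_2$-distance $\rho$ of $\hat a$, and $o_i=0$ otherwise. Then
\[
R_i:=\tr(P_{\hat a}S_i)+d^3(\eta+\sqrt{m_i})\ge0\qquad\text{and}\qquad p_i\le\kappa\theta\,o_i+22R_i/\rho^2 .
\]
\end{lemma}
\begin{proof}
Write $P=P_{\hat a}$, and let $J$ index the atoms farther than $\rho$ from $\hat a$. For $j\in J$ we have $|Pa_j|^2\ge\rho^2/2$. By incoherence, at most one atom lies outside $J$.

{\bf Case 1: Gaussian codes.} Since $h$ is nondecreasing, $\omega_j:=\Cov(h(v),s_j)\ge0$. The last term of \eqref{eq:identity} is positive semidefinite, so $S\succeq\sum_j\omega_ja_ja_j^\top$. Therefore
\begin{equation}\label{eq:omega}
\tr(PS)\ge\frac{\rho^2}2\sum_{j\in J}\omega_j\ge0 .
\end{equation}
Let $H=h\big(u^\top\Sigma u+\sum_{j\in J}s_jc_j^2\big)$. Then $h(v)=H$ unless the atom outside $J$ is active, so $p\le\kappa\theta o+\E H$.

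Fix $j\in J$. Let $H_j'$ be $H$ with $s_j$ replaced by an independent copy $s_j'$. Let $H_j^0$ be $H$ with $s_j$ replaced by $0$. Conditioning on the coefficient outside $J$, which vanishes with probability at least $1/2$, gives $\omega_j\ge\frac12\Cov(H,s_j)$. Next,
\[
\Cov(H,s_j)=\tfrac12\E\big[(s_j-s_j')(H-H_j')\big]\ge\PP(s_j'=0)\,\E\big[s_j(H-H_j^0)\big]\ge\tfrac12\E[H-H_j^0]\ge\tfrac14\E|H-H_j'| .
\]
The first inequality keeps only the outcomes where exactly one of $s_j,s_j'$ vanishes, which is allowed because the integrand is nonnegative. The second uses that $s_j\ge1$ whenever $s_j\ne0$.

Resampling the coordinates one at a time now gives
\[
\E|H-\E H|\le\sum_{j\in J}\E|H-H_j'|\le8\sum_{j\in J}\omega_j .
\]
By Markov's inequality, $v\le4\zeta$ with probability at least $3/4$, and then $H\le\eta$. So $\E|H-\E H|\ge\frac34(\E H-\eta)$. With \eqref{eq:omega}, we obtain $\E H\le\eta+22\tr(PS)/\rho^2$, as required.

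{\bf Case 2: Bounded codes.} Call $j$ \textit{heavy} if $|c_jx_j|>1/4$, and let $\pi_j$ be the probability of this event. Markov's inequality gives $\sum_j\pi_j\le16\zeta$. Let $x^h$ be $x$ with all other coordinates set to zero, and put $t^h=\ip{u,Dx^h}$ and $F=f(t^h)$.

Given $x^h$, the non-heavy coordinates are independent and symmetric. They have variances $\lambda_j=\E[s_j\mid j\text{ not heavy}]\le\E s_j\le\zeta$. In particular, $t-t^h$ has conditional variance at most $\zeta$.

We first show that $f(t)$ is close to $F$. Given $x^h$, resample the non-heavy coordinates one at a time, and then the noise. Call the final projection $t'$. Each intermediate projection has the law of $t$. Each step moves it by at most $1/2$, except that the noise step may move it farther with probability at most $2e^{-1/(16\zeta)}\le\eta^2$. If a step of size at most $1/2$ changes $f$, then $f^\flat=1$ at one of its endpoints. Hence
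\[
\PP(f(t)\ne f(t'))\le2(r+1)m+\eta^2 .
\]
Given $x^h$ and $t$, we have $|t'-t^h|\le1/8$ with probability at least $1/2$. In that case either $f(t')=F$ or $f^\flat(t')=1$. Therefore
\begin{equation}\label{eq:fF}
\PP(f(t)\ne F)\le2\,\PP(f(t)\ne f(t'))+2m\le d^2(m+\eta^2).
\end{equation}
Similarly, $|t-c_jx_j|\le1/8$ with probability at least $1/2$, independently of $x_j$. So $\PP(1/4<|c_jx_j|\le1/2)\le2m$.

We next bound $\Cov(F,|Py|^2)$ from below. We have
\[
\E\big[|Py|^2\mid x^h\big]=|PDx^h|^2+\sum_j\lambda_j|Pa_j|^2\,\1\{j\text{ not heavy}\}+\tr(P\Sigma).
\]
Let $b_j=\E[s_j\1\{j\text{ heavy}\}]\ge\pi_j$. If $j$ is the only heavy coordinate and $|c_jx_j|>1/2$, then $F=1$. These events are disjoint, so
\[
\E\big[F\,|PDx^h|^2\big]\ge\sum_j|Pa_j|^2\big((1-16\zeta)b_j-2Km\big).
\]
Also $\E F\le16\zeta$, $\E|PDx^h|^2=\sum_jb_j|Pa_j|^2$, and $\Cov(F,\1\{j\text{ not heavy}\})\ge-\pi_j$. Combining these bounds,
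\[
\Cov(F,|Py|^2)\ge\sum_j|Pa_j|^2\big((1-32\zeta)b_j-\zeta\pi_j-2Km\big)\ge\tfrac12\sum_j\pi_j|Pa_j|^2-2Ldm .
\]
By \eqref{eq:fF} and \eqref{eq:basic}, the left side differs from $\tr(PS)=\Cov(f(t),|Py|^2)$ by at most $4Ld^2(\sqrt m+\eta)$. Since $d$ is large and $L\le d^{1/7}$, a second use of \eqref{eq:fF} gives
\[
R\ge\tfrac12\sum_j\pi_j|Pa_j|^2+\PP(f(t)\ne F)\ge0 .
\]
Finally, $p\le\sum_j\pi_j+\PP(f(t)\ne F)\le\kappa\theta o+4R/\rho^2$.
\end{proof}

We now prove the theorem. Condition on a list $\mathcal U$ that satisfies Theorem~\ref{thm:list}. The list is independent of the data of $I_2$, and all averages below are over $I_2$.

\medskip\noindent{\bf Step 1: Concentration.}
The summands of $\widehat S$, $\widehat Q$ and $\widehat m$ have second moments at most $C(Ld/\eta)^2$, $\Lambda^2\eta^{-2n_0}$ and $1$, respectively. These numbers and $1/\eta$ are bounded by a power of $W$ that depends only on $\alpha$ and $\kappa$. Apply Chebyshev's inequality, the bound $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$, and a union bound over $\mathcal U$. As $N\ge W^{C_1}$, with probability at least $1-1/(3d)$ every $u\in\mathcal U$ satisfies
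\[
\|\widehat S-\avg S_i\|_*\le\tau/2,\qquad|\widehat Q-\avg q(p_i)|\le\gamma/8,\qquad|\widehat m-\avg m_i|\le\eta^2 .
\]

\noindent{\bf Step 2: Every global atom has an accepted candidate.}
Let $d_2(u,g)\le\delta$. By Lemma~\ref{lem:near}, $\widehat m\le2\eta^2$ and $\|\widehat S-\bar wgg^\top\|_*\le\tau$ for some $\bar w\ge\theta/2$. So $\tr(P_{\hat a}\widehat S)\le\tr(P_g\widehat S)\le\tau$, and test (i) passes. The perturbation bound gives $d_2(\hat a,g)\le C\tau/\theta\le\delta$, so test (iii) passes. By \eqref{eq:q}, $q(p_i)\ge\alpha+\gamma-2\Lambda\eta\ge\alpha+7\gamma/8$ for all $i$, so test (ii) passes.

\medskip\noindent{\bf Step 3: Every accepted candidate is near a global atom.}
Let $u$ be accepted, and apply Lemma~\ref{lem:any} with its eigenvector $\hat a$. The lemma holds for all unit vectors, so $\hat a$ may depend on the data. By test (i) and Jensen's inequality,
\[
\avg R_i\le3\tau/2+d^3(\eta+\sqrt3\,\eta)\le2\tau .
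\]
Comparing $p_i$ with $\min\{p_i,\kappa\theta o_i\}$ and using \eqref{eq:q} gives $q(p_i)\le o_i+22\Lambda R_i/\rho^2$. Test (ii) now yields
\[
\alpha+5\gamma/8\le\avg q(p_i)\le\avg o_i+44\Lambda\tau/\rho^2\le\avg o_i+\gamma/8 .
\]
So at least an $\alpha+\gamma/2$ fraction of $I_2$ owns an atom within $\rho$ of $\hat a$. Since $\rho\le\beta$, Assumption~\ref{as:id} says that local atoms account for a fraction of at most $\alpha/(1-\gamma/8)<\alpha+\gamma/2$. Hence some global atom $g$ is within $\rho\le\delta$ of $\hat a$. Test (iii) then gives $d_2(u,g)\le3\delta$.

Distinct global atoms are more than $1$ apart. Step~\ref{st:keep} of Algorithm~\ref{alg:main} therefore keeps exactly one vector for each global atom, and no others.

\medskip\noindent{\bf Step 4: Refinement.}
Fix any $u\in\mathcal U$ within $3\delta$ of a global atom $g$. By Lemma~\ref{lem:near} with $\eta'$, the mean of each block average is within $\theta\varepsilon/d$ of a multiple of $g$ whose length is at least $\theta/3$.

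Apply Cauchy--Schwarz to each coordinate of $y$, conditionally on $s$. This gives
\[
\E\big[\ip{u,y}^2|y|^2\big]\le3\,\E[v\tr V]=3\,\E v\,\E\tr V+3\sum_jc_j^2\Var(s_j)\le3d\zeta^2+3\theta L\le6d\zeta^2 .
\]
Since $|f_{\eta'}|\le27B$, each vector \eqref{eq:refine} has second moment at most $CB^2d\zeta^2$. There are at least $Nn/4$ independent pairs. By \eqref{eq:N} and Chebyshev's inequality, each block average is within $\theta\varepsilon/18$ of its multiple of $g$ with probability at least $0.9$. Its normalization is then within $d_2$-distance $\varepsilon/3$ of $g$.

By Hoeffding's inequality, more than half of the blocks have this property, except with probability $d^{-12}$. Any two majorities intersect, so $d_2(\texttt{refine}(u),g)\le\varepsilon$. A union bound over $\mathcal U$ covers whichever vectors were kept. The total failure probability is at most $2/(3d)+d^{-2}\le1/d$.

The algorithm handles $d^{10}$ candidates, matrices of order $d^2$, and filters with $O(\log(1/(\eta\eta')))$ terms. This proves the claim on running time. \hfill$\square$

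\subsection{Proof of Theorem~\ref{thm:lower}}
{\bf Step 1: Two laws for the usage rate.}
Let $1=x_0<\dots<x_k=\kappa$ be the points at which $T_k\big(\frac{\kappa+1-2x}{\kappa-1}\big)$ takes the values $(-1)^j$. By Lagrange interpolation, every polynomial $U$ of degree at most $k$ satisfies
\[
U(0)=\sum_j\ell_jU(x_j),\qquad\ell_j=\prod_{i\ne j}\frac{x_i}{x_i-x_j},
\]
and $\ell_j$ has sign $(-1)^j$. Taking $U=1$ gives $\sum_j\ell_j=1$. Taking $U$ to be the Chebyshev polynomial above gives $\sum_j|\ell_j|=T:=T_k(\frac{\kappa+1}{\kappa-1})$. Writing $\delta_x$ for a point mass, we conclude that
\[
\pi_g=\frac2{T+1}\sum_{j\text{ even}}|\ell_j|\,\delta_{\theta x_j},\qquad\pi_l=\frac2{T+1}\Big(\delta_0+\sum_{j\text{ odd}}|\ell_j|\,\delta_{\theta x_j}\Big)
\]
are probability measures with the same first $k$ moments. The first is supported on $[\theta,\kappa\theta]$. The second gives mass $\frac{T-1}{T+1}=\alpha_k\le\alpha$ to nonzero rates.

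\medskip\noindent{\bf Step 2: The data are close in law.}
Consider one atom with $s\in\{0,1\}$, and draw its rates independently across clients from $\pi_g$ or from $\pi_l$. Let $Q_g$ and $Q_l$ be the resulting laws of its $Nn$ coefficients.

By the product rule, the derivative of order $k+1$ of $p\mapsto\mathrm{Bernoulli}(p)^{\otimes n}$ has $\ell_1$-norm at most $(k+1)!\binom n{k+1}2^{k+1}$. The Taylor polynomial of degree $k$ at $0$ has the same mean under $\pi_g$ and $\pi_l$. Bounding the two remainders and summing over clients,
\[
\mathrm{TV}(Q_g,Q_l)\le\Delta:=N\binom n{k+1}(2\kappa\theta)^{k+1}.
\]

\noindent{\bf Step 3: Two hypotheses.}
Under the first hypothesis, the basis vector $e_1$ is global, with rates drawn from $\pi_g$. The vector $e_2$ has rates drawn from $\pi_l$, and it is a local atom of the clients whose rate is nonzero. The second hypothesis exchanges $e_1$ and $e_2$.

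The instance satisfies all assumptions on the event that at most $\alpha N$ clients own the local atom. This event has probability $b=\PP(\mathrm{Bin}(N,\alpha_k)\le\alpha N)$. By the central limit theorem, $b\ge2/5$ for large $N$. Let $Q_l'\le Q_l$ be the part of $Q_l$ that comes from this event, so that $Q_l'$ has mass $b$.

Let $E_j$ be the event that the output is not within $1/2$ of $\pm e_j$. At least one of $E_1,E_2$ always occurs. If $p_{\rm err}$ is the largest failure probability over valid instances, then
\begin{align*}
2b\,p_{\rm err}&\ge(Q_g\otimes Q_l')(E_1)+(Q_l'\otimes Q_g)(E_2)\\
&\ge(Q_l'\otimes Q_l')(E_1)+(Q_l'\otimes Q_l')(E_2)-2b\Delta\ \ge\ b^2-2b\Delta .
\end{align*}
Hence $p_{\rm err}\ge1/5-\Delta$. If $n\le n^\star$, then $n\le k$ and $\Delta=0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:one}}
Choose unit vectors with $d_2(g,g')=3\varepsilon$, and put $M=gg^\top-g'g'^\top$, so that $\|M\|\le3\varepsilon$. Let $k=\lfloor\nu/(6\varepsilon)\rfloor$ and $\Sigma^{(j)}=\frac\nu2I+jM$ for $|j|\le k$. Then $0\preceq\Sigma^{(j)}\preceq\nu I$, and
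\begin{equation}\label{eq:shift}
\Sigma^{(j)}+g'g'^\top=\Sigma^{(j-1)}+gg^\top .
\end{equation}
Define $b_j=\kappa^{-|j|}$ and $a_j=\frac{1-\theta}\theta\min\{b_j,b_{j-1}\}$.

Each client independently receives a type $j\in\{-k+1,\dots,k\}$ and the noise covariance $\Sigma^{(j)}$. We take $s\in\{0,1\}$ and compare two hypotheses.
\begin{itemize}
\item[-] The global atom is $g$. Type $j$ has probability $(a_j+b_j)/Z$ and usage rate $b_j/(a_j+b_j)$.
\item[-] The global atom is $g'$. Type $j$ has probability $(a_j+b_{j-1})/Z$ and usage rate $b_{j-1}/(a_j+b_{j-1})$.
\end{itemize}
Since $b_k=b_{-k}$, the normalizing constant $Z\ge1$ is the same in both. The odds of every rate lie between $\frac\theta{1-\theta}$ and $\frac{\kappa\theta}{1-\theta}$, so every rate lies in $[\theta,\kappa\theta]$. Thus every realization satisfies the assumptions.

By \eqref{eq:shift}, the laws of one sample under the two hypotheses are
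\[
\sum_{j=-k+1}^k\frac{a_j}Z\,\mathcal N(0,\Sigma^{(j)})+\sum_{j\in\mathcal J}\frac{b_j}Z\,\mathcal N(0,\Sigma^{(j)}+gg^\top),
\]
with $\mathcal J=\{-k+1,\dots,k\}$ and $\mathcal J=\{-k,\dots,k-1\}$, respectively. They differ in one component, of mass at most $\kappa^{-k}$. The laws of the full data are therefore within $N\kappa^{-k}$ in total variation. No vector is within $d_2$-distance $\varepsilon$ of both $g$ and $g'$, so the two failure probabilities sum to at least $1-N\kappa^{-k}$. \hfill$\square$

\end{document}
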